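\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Recursive utility maximization under partial information without concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We maximize a recursive utility of terminal wealth when the appreciation rate is bounded and unobserved. The generator is Lipschitz, with constant $K$ in $z$. The terminal utility is nondecreasing, right-continuous and grows at most like $x^p$ with $p<1$. Neither has to be concave or smooth. For initial wealth below satiation, we prove a duality formula and show that every optimal terminal wealth has the classical dual form. For non-concave terminal utility, we characterize the drifts at which all concave generators with constant $K$ admit saddle points. Our main result concerns arbitrary generators. Among the bounded observable drifts whose norm exceeds $K$ by a margin near maturity, a dense $G_\delta$ set gives a unique optimal terminal wealth at every initial wealth below satiation. Examples show that the threshold $K$ cannot be lowered and that exceptional drifts occur.

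\section{Introduction}

We consider an investor who trades on $[0,T]$ and evaluates her terminal wealth $X_T$ by the initial value of the backward stochastic differential equation (BSDE)
\begin{equation}
Y_t=u(X_T)+\int_t^T f(s,Y_s,Z_s)ds-\int_t^T Z_s'd\hW_s. \label{bsde}
\end{equation}
She sees the stock prices but not their appreciation rate, and $\hW$ is the innovation process. Ji and Shi \cite{JS} treated this problem for a concave Lipschitz generator $f$ and a strictly concave $u$ satisfying the Inada conditions. Their main theorem starts from a dual minimizer $(\hat\zeta,\hat\beta,\hat\gamma)$. It states that
\begin{equation}
\hat\xi=I\big(\hat\zeta L_T/\Gamma_T^{\hat\beta,\hat\gamma}\big) \label{form}
\end{equation}
gives a saddle point, provided that $\hat\xi$ and $u(\hat\xi)$ are square integrable. Here $I$ is the inverse marginal utility, $L$ is the state price density and $\Gamma^{\beta,\gamma}$ is a discounted density. For smooth non-concave generators they obtain only a necessary condition. Our purpose is to remove both concavity assumptions.

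Under full information, El Karoui, Peng and Quenez \cite{EPQ} optimized recursive utilities with smooth generators. Later work covers variational preferences \cite{Sc}, non-Lipschitz generators in incomplete markets \cite{HKT}, Epstein--Zin utility \cite{MX} and nonlinear wealth equations \cite{JS2}. These existence results rest on concavity. Wu and Ren \cite{WR} derived necessary conditions by nonsmooth analysis. Non-concave expected utility is usually handled through the concave envelope \cite{AP,Re}, and minimax identities for its robust version are studied in \cite{BS}. Passing to the envelope of $u$ does not make our problem concave when $f$ is not.

Under partial information, Lakner \cite{La} developed the martingale method, and Cvitani\'c et al.\ \cite{CLQZ} considered generators that do not depend on $z$. Borgonovo et al.\ \cite{BCMZ} recently studied non-concave payoffs under smooth ambiguity, again by concavification. We know of no existence theory for (\ref{bsde}) with a general Lipschitz generator.

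In this paper $f$ is Lipschitz, with constant $K$ in $z$, and $u$ is nondecreasing, right-continuous and of growth at most $x^p$, $p<1$. The initial wealth lies below the satiation level of $u$, if there is one. The growth bound takes the place of the finiteness and integrability provisos of \cite{JS}; utilities of nearly linear growth are not covered. We first extend the dual method. For every bounded drift there is no duality gap, and every optimizer satisfies the set-valued version of (\ref{form}) (Theorem \ref{char}). For concave $f$ a saddle point exists if $u$ is strictly concave, or if the drift satisfies a non-atomicity condition that cannot be weakened (Theorem \ref{concave}).

For non-concave $f$ an optimizer need not exist, even for $u=\log$. Our main result, Theorem \ref{main}, shows that this failure is exceptional in the sense of Baire category once the filtered drift exceeds $K$ in norm, by a margin, near maturity. We keep the preferences and the information fixed and perturb only the drift, in the uniform norm. For a dense $G_\delta$ set of such drifts, and at all initial wealths simultaneously, there is a unique optimizer. It has the form (\ref{form}) and is the limit of every maximizing sequence. The threshold $K$ is sharp, and no restriction on the drift remains when $f$ does not depend on $z$. The theorem does not decide whether a given drift is exceptional.

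Generic solvability of nonconvex problems goes back to Ekeland and Lebourg \cite{EL}, Stegall \cite{St} and Deville, Godefroy and Zizler \cite{DGZ}; see Zaslavski \cite{Za} for deterministic control. We borrow from this literature the use of small slices and of Baire's theorem. Its principles allow a whole space of perturbations of the objective, whereas a small change of drift produces only special perturbations of prices, which are not enough below the threshold. Two further arguments are therefore needed. One shows that a bounded change of drift makes all nearly optimal payoffs nearly worthless. The other exchanges strategies when their wealth processes meet, which takes us from countably many initial wealths to all of them.

Section 2 formulates the problem and reduces it to full information. Section 3 develops the dual method. Section 4 contains the perturbation argument and the main theorem. Section 5 treats K-ignorance and gives the counterexamples.

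\section{The recursive utility problem under partial observation}

\subsection{Classical formulation}

Let $W$ be a $d$-dimensional Brownian motion on a space $(\Omega,\mathcal F,\mathbb F,P)$ satisfying the usual conditions, and let $\mu$ be bounded and $\mathbb F$-progressively measurable. The bond price is one. As in \cite[Section 3]{JS}, the volatility is the identity:
\[
dS^i_t=S^i_t(\mu^i_tdt+dW^i_t),\qquad i=1,\dots,d.
\]
The investor's information $\mathbb G=\{\G_t\}$ is the augmented filtration of $S$, equivalently of $\widetilde W_t=W_t+\int_0^t\mu_sds$. Since $\widetilde W$ is a Brownian motion under an equivalent measure, $\mathbb G$ is right-continuous, $\G_0$ is trivial and $\G_T=\bigvee_{t<T}\G_t$.

From now on random variables are $\G_T$-measurable, and processes other than $\mu$ and $W$ are $\mathbb G$-progressively measurable. We write $M^2$ for the processes with $E\int_0^T|\phi_t|^2dt<\infty$, and a prime for transposition. The investor chooses amounts $\pi\in M^2$ such that her wealth $X_t=x+\int_0^t\pi_s'd\widetilde W_s$ is nonnegative and $u(X_T)\in L^2$. She maximizes $Y_0$ in (\ref{bsde}). The following assumptions hold throughout.

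\begin{assumption}\label{assf}
The generator $f$ is progressively measurable, $f(\cdot,0,0)\in M^2$, and there are constants $C,K\ge0$ with
\[
|f(t,y_1,z_1)-f(t,y_2,z_2)|\le C|y_1-y_2|+K|z_1-z_2|.
\]
\end{assumption}

\begin{assumption}\label{assu}
The function $u:[0,\infty)\to[-\infty,\infty)$ is nondecreasing, right-continuous, not constant, and finite on $(0,\infty)$. Moreover $u(a)\le k_0(1+a^p)$ for some $k_0>0$ and $p\in(0,1)$.
\end{assumption}

The satiation level is $\bar x=\inf\{a:u(a)=\sup u\}\in(0,\infty]$. It is infinite when $u$ is strictly increasing.

\subsection{Reduction to full information}

Put $\hat\mu_t=E[\mu_t|\G_t]$ and $\hW_t=\widetilde W_t-\int_0^t\hat\mu_sds$. By \cite{FKK}, $\hW$ is a $(P,\mathbb G)$-Brownian motion, and every square integrable $\mathbb G$-martingale is a constant plus a stochastic integral with respect to $\hW$. The theory of \cite{PP} therefore applies. For each terminal value $\chi\in L^2$, the BSDE with generator $f$ has a unique solution with $\sup_t|Y_t|\in L^2$ and $Z\in M^2$. We write $\cE(\chi)=Y_0$.

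Let $\Theta$ be the Banach space of bounded $\R^d$-valued processes with the essential supremum norm. For $\theta\in\Theta$, add the observable correction $\theta-\hat\mu$ to the appreciation rate and keep the information $\mathbb G$. The filtered drift becomes $\theta$, while $\hW$ and $\cE$ are unchanged. The wealth equation is then
\begin{equation}
dX_t=\pi_t'(\theta_tdt+d\hW_t). \label{wealth}
\end{equation}
The original market is the case $\theta=\hat\mu$. Set
\[
L^\theta_t=\exp\Big(-\int_0^t\theta_s'd\hW_s-\frac12\int_0^t|\theta_s|^2ds\Big),\qquad dQ^\theta=L^\theta_TdP,
\]
and write $c_\theta(\xi)=E[L^\theta_T\xi]$ and $\|\xi\|_\theta=E[L^\theta_T|\xi|]$. We omit $\theta$ when it is fixed.

\subsection{Backward formulation}

Let $U=\{\xi\ge0:\xi\in L^2,\ u(\xi)\in L^2\}$. Each $\xi\in U$ is the terminal value of (\ref{wealth}) for a unique $\pi\in M^2$, and the corresponding wealth is $X^\xi_t=E^Q[\xi|\G_t]\ge0$. With $J(\xi)=\cE(u(\xi))$, the problem becomes
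\begin{equation}
V_\theta(x)=\sup_{\xi\in\A_\theta(x)}J(\xi),\qquad \A_\theta(x)=\{\xi\in U:c_\theta(\xi)=x\}. \label{prob}
\end{equation}
Adding a positive constant keeps $\xi$ in $U$ and does not decrease $J$. Hence $V$ is nondecreasing, and $J(\xi)\le V(x)$ whenever $c(\xi)\le x$.

\begin{definition}
A sequence $\xi_n\in U$ is maximizing at $x$ if $c(\xi_n)\to x$ and $J(\xi_n)\to V(x)$. Problem (\ref{prob}) is well posed at $x$ if it has an optimizer $\hat\xi$ and $\|\xi_n-\hat\xi\|\to0$ for every maximizing sequence. The optimizer is then unique.
\end{definition}

\section{Dual method without concavity}

In this section $\theta\in\Theta$ is arbitrary. For bounded processes $\beta,\gamma$, let $\Gamma=\Gamma^{\beta,\gamma}$ solve
\[
d\Gamma_t=\Gamma_t(\beta_tdt+\gamma_t'd\hW_t),\qquad\Gamma_0=1,
\]
and put $\B=\{(\beta,\gamma):|\beta|\le C,\ |\gamma|\le K\}$. Uniformly over $\B$, the variables $\sup_t\Gamma_t$ and $\sup_t\Gamma_t^{-1}$ have bounded moments of every order, and $E|\Gamma_t-\Gamma_s|^2=O(|t-s|)$. The same is true of $L^\theta$ for $\theta$ in a bounded set. We use three elementary facts.

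\begin{itemize}
\item[(F1)] If $Y^1,Y^2$ solve the BSDE with terminal values $\chi^1,\chi^2$, then $\Gamma(Y^1-Y^2)$ is a martingale for some $(\beta,\gamma)\in\B$. One takes difference quotients of $f$ for $\beta$ and $\gamma$. In particular $\cE$ is monotone. Also, if $\tau$ is a stopping time and $\chi^1=\chi^2$ on $A\in\G_\tau$, then $Y^1_\tau=Y^2_\tau$ on $A$.
\item[(F2)] Fix $q\in(1,2]$ with $pq<1$. Then $u(\xi)^+$ stays bounded in $L^q$ when $\|\theta\|_\infty$ and $c_\theta(\xi)$ stay bounded. This is H\"older's inequality for $\xi^{pq}=(L_T\xi)^{pq}L_T^{-pq}$.
\item[(F3)] If $\chi_n$ is bounded in $L^q$ and tends to $0$ in probability, then $\sup_\B E[\Gamma_T|\chi_n|]\to0$. Indeed, $\chi_n\to0$ in $L^{(1+q)/2}$.
\end{itemize}

The first lemma shows that the value function is concave whatever $f$ and $u$ are.

\begin{lemma}\label{Vconc}
$V$ is finite and concave on $(0,\infty)$. Its supergradients at any $x\in(0,\bar x)$ are positive.
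\end{lemma}

\begin{pf}
Finiteness follows from (F1) and (F2). Let $x_1<x_2$, $\xi^i\in\A(x_i)$ and $\lambda\in(0,1)$. Choose $A_t\in\G_t$ with $P(A_t)=\lambda$, and put
\begin{equation}
\xi_t=\xi^11_{A_t}+\xi^21_{A_t^c}. \label{mix}
\end{equation}
By (F1), with a pair in $\B$ depending on $t$,
\[
J(\xi_t)-J(\xi^2)=E[\Gamma_t(Y^1_t-Y^2_t)1_{A_t}]\longrightarrow\lambda\big(J(\xi^1)-J(\xi^2)\big)\quad\text{as }t\downarrow0.
\]
In the same way $c(\xi_t)\to\lambda x_1+(1-\lambda)x_2$. So $V(x)\ge\lambda V(x_1)+(1-\lambda)V(x_2)$ whenever $x>\lambda x_1+(1-\lambda)x_2$. For $x\in(x_1,x_2)$, letting $\lambda$ decrease to the value that gives equality proves concavity.

It remains to show that $V(x)<\sup V$ for $x<\bar x$. We have $V(a)\ge\cE(u(a))$, which settles the case $\sup u=\infty$. Otherwise $\sup V\ge\cE(\sup u)$. Take $a\in(x,\bar x)$ and $\xi\in\A(x)$. Then $Q(\xi\le a)\ge1-x/a$. By (F1) and the Cauchy--Schwarz inequality,
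\[
\cE(\sup u)-J(\xi)\ge(\sup u-u(a))E[\Gamma_T1_{\{\xi\le a\}}]\ge\frac{(\sup u-u(a))(1-x/a)^2}{\sup_\B E[L_T^2/\Gamma_T]}.
\]
The last quantity is positive and does not depend on $\xi$.
\end{pf}

For $h>0$ and $a\ge0$ define
\[
\tilde u(h)=\max_{a\ge0}[u(a)-ah],\qquad D(a,h)=\tilde u(h)+ah-u(a)\ge0.
\]
The function $D$ is lower semicontinuous. Let $I(h)$ be the smallest zero of $D(\cdot,h)$. If $h_1<h_2$, every zero for $h_1$ is at least as large as every zero for $h_2$. So $I$ is nonincreasing, and $I(h)$ is the only zero when $I$ is continuous at $h$. This excludes at most countably many $h$. Under the assumptions of \cite{JS}, $I$ is the inverse marginal utility.

Put $m=1/(1-p)$. For every $\kappa>0$ there is a constant $k_\kappa$ such that
\begin{equation}
a\le\kappa+k_\kappa h^{-m}+2D(a,h)/h,\qquad u(a)\ge u(1)-h-D(a,h). \label{bound}
\end{equation}
To see the first inequality, choose $k$ with $u(a)-u(\kappa/4)\le ka^p$ for $a>\kappa$. Since $\tilde u(h)\ge u(\kappa/4)-\kappa h/4$, such $a$ satisfy $D(a,h)\ge\frac34ah-ka^p$. This is at least $ah/2$ when $a\ge(4k/h)^m$. The second inequality follows from $\tilde u(h)\ge u(1)-h$. In particular $I(\zeta L_T/\Gamma_T)\in U$ for all $\zeta>0$.

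For $a>0$, let $u^c(a)$ be the supremum of the mean of $u$ over finitely supported laws on $(0,\infty)$ with mean $a$, and put $u^c(0)=u^c(0+)$. This concave envelope satisfies Assumption \ref{assu} and has the same conjugate $\tilde u$. The corresponding class $U^c$ is convex and contains $U$.

We identify $(\beta,\gamma)\in\B$ with $(\Gamma\beta,\Gamma\gamma)\in M^2$. In these coordinates $\Gamma$ is an affine function, continuous for the norm $(E\sup_t|\cdot|^2)^{1/2}$. We shall apply Fan's minimax theorem \cite{Fan} in the following form. Suppose a real function on the product of a compact convex set and a convex set is convex and lower semicontinuous in the first variable and concave in the second. Then the minimum and the supremum can be interchanged.

\begin{lemma}\label{minimax}
Let $\B_0\ne\emptyset$ consist of the pairs in $\B$ that take values a.e.\ in given closed convex sets depending on $(t,\omega)$. Then $\B_0$ is convex and weakly compact. For $\zeta>0$ and every continuous affine function $\ell$ on $M^2$,
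\[
\sup_{\xi\in U}\min_{\B_0}\big\{\ell+E[\Gamma_Tu(\xi)-\zeta L_T\xi]\big\}=\min_{\B_0}\big\{\ell+E[\Gamma_T\tilde u(\zeta L_T/\Gamma_T)]\big\}.
\]
\end{lemma}

\begin{pf}
\textbf{Step 1:} The coefficients of $\lambda\Gamma^1+(1-\lambda)\Gamma^2$ are pointwise convex combinations of those of $\Gamma^1$ and $\Gamma^2$. So $\B_0$ is convex, and it is clearly bounded. If $(\Gamma^n\beta^n,\Gamma^n\gamma^n)$ converges in $M^2$, the limit of $\Gamma^n$ is strictly positive, by Fatou's lemma for $\sup_t(\Gamma^n_t)^{-1}$. Hence $(\beta^n,\gamma^n)$ converges a.e.\ along a subsequence, and the limit belongs to $\B_0$. Thus $\B_0$ is closed and weakly compact.

Fan's theorem now gives the identity with $(u^c,U^c)$ in place of $(u,U)$, because for fixed $\Gamma$ the supremum is attained at $I(\zeta L_T/\Gamma_T)$.

\textbf{Step 2:} Given $\xi\in U^c$ and $\eps>0$, it suffices to find $\xi^*\in U$ with
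\[
|c(\xi^*)-c(\xi)|\le\eps,\qquad E[\Gamma_Tu(\xi^*)]\ge E[\Gamma_Tu^c(\xi)]-\eps\quad\text{on }\B.
\]
Truncation to $[1/n,n]$, conditioning and rounding approximate both $\xi$ and $u^c(\xi)$ in $L^2$. So we may suppose that $\xi$ is $\G_{t_0}$-measurable for some $t_0<T$ and takes finitely many values $a_i>0$.

For each $i$ choose a finitely supported law on $(0,\infty)$ with mean $a_i$ under which the mean of $u$ is at least $u^c(a_i)-\kappa$. For $t\in(t_0,T)$, define $\xi^*$ on $\{\xi=a_i\}$ as a function of $\hW_T-\hW_t$ having this law. Then $\xi^*$ and $u(\xi^*)$ are bounded uniformly in $t$, and
\[
E[\xi^*|\G_t]=\xi,\qquad E[u(\xi^*)|\G_t]\ge u^c(\xi)-\kappa.
\]
Replacing $\Gamma_T,L_T$ by $\Gamma_t,L_t$ causes errors of order $\sqrt{T-t}$, uniformly over $\B$. It remains to take $\kappa$ small and then $t$ close to $T$.
\end{pf}

For $(y,z)\in M^2$ and $(\beta,\gamma)\in\B$, put
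\[
\Pi(y,z;\beta,\gamma)=E\int_0^T\Gamma_t\big(f(t,y_t,z_t)-\beta_ty_t-\gamma_t'z_t\big)dt.
\]
If $(Y,Z)$ solves the BSDE with terminal value $\chi$, It\^o's formula for $\Gamma Y$ gives
\begin{equation}
\cE(\chi)=\Pi(Y,Z;\beta,\gamma)+E[\Gamma_T\chi]\quad\text{for all }(\beta,\gamma)\in\B. \label{ito}
\end{equation}
Following the max-min representation of Lipschitz Hamiltonians in \cite{ES}, we define the dual value by
\begin{equation}
\tilde V(\zeta)=\sup_{(y,z)\in M^2}\min_{(\beta,\gamma)\in\B}\big\{\Pi(y,z;\beta,\gamma)+E[\Gamma_T\tilde u(\zeta L_T/\Gamma_T)]\big\}. \label{dual}
\end{equation}

\begin{lemma}\label{duality}
(i) For every $\zeta>0$,
\[
\tilde V(\zeta)=\sup_{\xi\in U}[J(\xi)-\zeta c(\xi)]=\sup_{\xi\in U^c}[\cE(u^c(\xi))-\zeta c(\xi)].
\]
(ii) Let $\zeta$ be a supergradient of $V$ at $x\in(0,\bar x)$. Then $V(x)=\tilde V(\zeta)+\zeta x$. For each $\xi\in U$ there is a pair in $\B$ such that $H=\zeta L_T/\Gamma_T$ satisfies
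\begin{equation}
0\le E[\Gamma_TD(\xi,H)]\le V(x)-J(\xi)+\zeta(c(\xi)-x). \label{defect}
\end{equation}
(iii) If $f$ is concave in $(y,z)$, one pair serves in (\ref{defect}) for all $\xi\in U$.
\end{lemma}

\begin{pf}
(i) Let $(Y,Z)$ be as in (\ref{ito}) and $(y,z)\in M^2$. Take $\beta=-C\,\mathrm{sgn}(Y-y)$ and $\gamma=-K(Z-z)/|Z-z|$, with $0/0=0$. Assumption \ref{assf} gives $\Pi(y,z;\beta,\gamma)\le\Pi(Y,Z;\beta,\gamma)$. Hence
\[
\cE(\chi)=\max_{(y,z)}\min_\B\{\Pi(y,z;\beta,\gamma)+E[\Gamma_T\chi]\}.
\]
Put $\chi=u(\xi)$, subtract $\zeta c(\xi)$ and take the supremum over $\xi$. Lemma \ref{minimax} with $\ell=\Pi(y,z;\cdot)$ gives the first equality. The second follows because (\ref{dual}) depends on $u$ only through $\tilde u$.

(ii) The first claim follows from (i) and the supergradient inequality. When $(y,z)$ is the solution with terminal value $u(\xi)$, (\ref{ito}) shows that the expression in braces in (\ref{dual}) equals
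\[
J(\xi)-\zeta c(\xi)+E[\Gamma_TD(\xi,H)].
\]
Its minimum over $\B$ is at most $\tilde V(\zeta)=V(x)-\zeta x$.

(iii) The expression in braces is now concave in $(y,z)$. On $\B$ it is convex and weakly lower semicontinuous, being a supremum of continuous affine functions. By Fan's theorem, some pair makes it at most $\tilde V(\zeta)$ for all $(y,z)$.
\end{pf}

For $x\in(0,\bar x)$ we measure the failure of well-posedness by
\begin{align*}
\cS_\delta(\theta,x)&=\{\xi\in U:c_\theta(\xi)\le x+\delta,\ J(\xi)\ge V_\theta(x)-\delta\},\\
\Delta(\theta,x)&=\lim_{\delta\downarrow0}\operatorname{diam}\cS_\delta(\theta,x),
\end{align*}
where the diameter is taken in $\|\cdot\|_\theta$. By (\ref{defect}),
\begin{equation}
J(\xi)\ge V(x)-\delta\quad\Longrightarrow\quad c(\xi)\ge x-\delta/\zeta. \label{lower}
\end{equation}
So a sequence is maximizing exactly when $\xi_n\in\cS_{\delta_n}$ for some $\delta_n\to0$. Thus $\Delta(\theta,x)$ is the supremum of $\limsup_n\|\xi^1_n-\xi^2_n\|$ over pairs of maximizing sequences.

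\begin{lemma}\label{seq}
Let $x\in(0,\bar x)$. Every maximizing sequence at $x$ is uniformly integrable under $Q$. Problem (\ref{prob}) is well posed at $x$ if and only if $\Delta(\theta,x)=0$.
\end{lemma}

\begin{pf}
Take $\Gamma^n,H_n$ from (\ref{defect}) and put $D_n=D(\xi_n,H_n)$. Then
\[
\zeta E^Q[D_n/H_n]=E[\Gamma^n_TD_n]\to0,
\]
so $D_n$ and $D_n/H_n$ tend to $0$ in probability. By (\ref{bound}),
\begin{equation}
\xi_n\le1+k_1H_n^{-m}+2D_n/H_n,\qquad u(\xi_n)\ge u(1)-H_n-D_n. \label{seqb}
\end{equation}
As $H_n^{-m}$ is bounded in $L^2(Q)$, uniform integrability follows.

Well-posedness clearly implies $\Delta=0$. Conversely, if $\Delta=0$, all maximizing sequences are Cauchy in $L^1(Q)$ and have the same limit $\hat\xi$, with $c(\hat\xi)=x$. Pass to a subsequence along which $\xi_n$, $D_n$ and $D_n/H_n$ converge a.s. Since $u$ is upper semicontinuous, (\ref{seqb}) gives
\[
\hat\xi\le1+k_1\liminf_nH_n^{-m},\qquad u(\hat\xi)\ge u(1)-\liminf_nH_n.
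\]
Fatou's lemma and the growth bound show that $\hat\xi\in U$. Finally $(u(\xi_n)-u(\hat\xi))^+\to0$ a.s., so (F1)--(F3) give $J(\hat\xi)\ge\lim_nJ(\xi_n)=V(x)$.
\end{pf}

Let $\partial f$ be Clarke's generalized gradient in $w=(y,z)$. It is a nonempty compact convex subset of $\{|\beta|\le C,|\gamma|\le K\}$, and
\begin{equation}
\min_{(\beta,\gamma)\in\partial f(t,\hat w)}(\beta y+\gamma'z)=\liminf_{w\to\hat w,\ \eps\downarrow0}\frac{f(t,w+\eps(y,z))-f(t,w)}{\eps}. \label{clarke}
\end{equation}
For concave $f$ it is the superdifferential; see \cite[Chapter 2]{Cl}. In that case the game of \cite{JS} has the payoff
\[
\mathcal J(\xi;\beta,\gamma)=E\Big[\int_0^T\Gamma_tF(t,\beta_t,\gamma_t)dt+\Gamma_Tu(\xi)\Big]\in(-\infty,\infty],
\]
where $F(t,\beta,\gamma)=\sup_{y,z}[f(t,y,z)-\beta y-\gamma'z]$.

\begin{theorem}\label{char}
Under Assumptions \ref{assf} and \ref{assu}, for every $\theta\in\Theta$ and $x\in(0,\bar x)$,
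\[
V(x)=\min_{\zeta>0}[\tilde V(\zeta)+\zeta x].
\]
Let $\hat\zeta$ attain the minimum. If $\hat\xi$ is optimal and $(\hat Y,\hat Z)$ is the corresponding solution of (\ref{bsde}), then there is $(\hat\beta,\hat\gamma)\in\B$ such that
\begin{equation}
(\hat\beta_t,\hat\gamma_t)\in\partial f(t,\hat Y_t,\hat Z_t),\qquad
\hat\xi\in\arg\max_{a\ge0}\big[u(a)-a\hat\zeta L_T/\Gamma_T^{\hat\beta,\hat\gamma}\big]. \label{foc}
\end{equation}
In particular, $\hat\xi$ and $u(\hat\xi)$ have moments of all orders. If $f$ is concave, then $F(\cdot,\hat\beta,\hat\gamma)\in M^2$ and, for all $\xi\in\A(x)$ and $(\beta,\gamma)\in\B$,
\begin{equation}
\mathcal J(\xi;\hat\beta,\hat\gamma)\le\mathcal J(\hat\xi;\hat\beta,\hat\gamma)=V(x)\le\mathcal J(\hat\xi;\beta,\gamma). \label{saddle}
\end{equation}
\end{theorem}

\begin{pf}
The duality formula follows from Lemmas \ref{Vconc} and \ref{duality}. For (\ref{foc}) we use a BSDE driven by the generalized directional derivative, as in \cite{WR}. Let $g(t,y,z)$ be the expression (\ref{clarke}) at $\hat w=(\hat Y_t,\hat Z_t)$. It satisfies Assumption \ref{assf}, since the lower limit can be taken along a countable set. Let $\B_0$ consist of the pairs with values in $\partial f(t,\hat Y_t,\hat Z_t)$.

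Fix $\xi\in U$, put $\chi=u(\xi)-u(\hat\xi)$, and let $(y,z)$ solve the BSDE with generator $g$ and terminal value $\chi$. A measurable selection of minimizers in (\ref{clarke}) gives a pair in $\B_0$ with $y_0=E[\Gamma_T\chi]$.

For $\eps\in(0,1)$, the quotient $y^\eps_0=[\cE(u(\hat\xi)+\eps\chi)-J(\hat\xi)]/\eps$ is the initial value of the BSDE with terminal value $\chi$ and generator
\[
g_\eps(t,y,z)=[f(t,\hat Y_t+\eps y,\hat Z_t+\eps z)-f(t,\hat Y_t,\hat Z_t)]/\eps.
\]
Linearizing $g_\eps$, we obtain $y^\eps_0-y_0=E\int_0^T\Gamma^\eps_t(g_\eps-g)(t,y_t,z_t)dt$ for some pair in $\B$. By (\ref{clarke}) and dominated convergence, $(g-g_\eps)^+(\cdot,y,z)\to0$ in $M^2$. Therefore
\[
\liminf_{\eps\downarrow0}y^\eps_0\ge y_0\ge\min_{\B_0}E[\Gamma_T\chi].
\]
On the other hand, $u(\hat\xi)+\eps\chi\le u^c(\hat\xi+\eps(\xi-\hat\xi))$. So Lemma \ref{duality}(i) gives $y^\eps_0\le\hat\zeta(c(\xi)-x)$. We have shown that
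\[
\sup_{\xi\in U}\min_{\B_0}E\big[\Gamma_T(u(\xi)-u(\hat\xi))-\hat\zeta L_T(\xi-\hat\xi)\big]\le0.
\]
By Lemma \ref{minimax}, the left side equals $\min_{\B_0}E[\Gamma_TD(\hat\xi,\hat\zeta L_T/\Gamma_T)]$. A minimizer satisfies (\ref{foc}), and (\ref{bound}) gives the moments.

For concave $f$ we have $F(t,\hat\beta_t,\hat\gamma_t)=f(t,\hat Y_t,\hat Z_t)-\hat\beta_t\hat Y_t-\hat\gamma_t'\hat Z_t$, which is in $M^2$. The equality and the second inequality in (\ref{saddle}) then follow from (\ref{ito}). The first inequality follows from (\ref{foc}) and $c(\xi)=c(\hat\xi)$.
\end{pf}

For concave generators, existence is governed by the following condition on the drift.

\begin{itemize}
\item[(N)] The law of $L^\theta_T/\Gamma^{\beta,\gamma}_T$ has no atom whenever $\beta$ is bounded and $|\gamma|\le K$.
\end{itemize}

\begin{theorem}\label{concave}
Let Assumptions \ref{assf} and \ref{assu} hold and let $\theta\in\Theta$.

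(i) Suppose that $f$ is concave, and that either $u$ is strictly concave or (N) holds. Then (\ref{prob}) is well posed at every $x\in(0,\bar x)$. The optimizer has the form (\ref{form}) and gives the saddle point (\ref{saddle}).

(ii) Suppose that $u$ is not concave on $(0,\infty)$ and that (N) fails. Then there are a concave generator satisfying Assumption \ref{assf}, with the same $K$ and some $C$, and an $x\in(0,\bar x)$ for which (\ref{prob}) has no optimizer.
\end{theorem}

\begin{pf}
(i) By Lemma \ref{duality}(iii), there is a single $H$ such that $D(\xi_n,H)\to0$ in probability for every maximizing sequence. Under either hypothesis, $I(H)$ is a.s.\ the only zero of $D(\cdot,H)$. Along a subsequence on which $D(\xi_n,H)\to0$ a.s., (\ref{bound}) and lower semicontinuity force $\xi_n\to I(H)$ a.s. Hence the whole sequence converges in probability. Lemma \ref{seq} gives convergence in $L^1(Q)$ and then well-posedness. The rest is Theorem \ref{char}, where the maximizer in (\ref{foc}) is again a.s.\ unique.

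(ii) Choose $a_0>0$ with $u(a_0)<u^c(a_0)$. Then $a_0<\bar x$. Markov's inequality, as in Lemma \ref{Vconc}, gives $u^c(a_0)<\sup u$. So $u^c$ has a positive supergradient $h_0$ at $a_0$. Take a pair $(\beta,\gamma)$ violating (N), and choose $\zeta>0$ such that $H=\zeta L_T/\Gamma_T$ equals $h_0$ with positive probability. Put $\xi^*=a_0$ on $\{H=h_0\}$ and $\xi^*=I(H)$ elsewhere. Then $\xi^*\in U^c$, $x:=c(\xi^*)\in(0,\bar x)$ and
\[
u^c(\xi^*)=\tilde u(H)+\xi^*H.
\]
Write $Y^*_t=E[u^c(\xi^*)|\G_t]=Y^*_0+\int_0^t(Z^*_s)'d\hW_s$. With $C=\|\beta\|_\infty+1$, define
\[
f(t,y,z)=-C|y-Y^*_t|-K|z-Z^*_t|.
\]
Then $\cE(u^c(\xi^*))=Y^*_0$, so $V(x)\ge Y^*_0$ by Lemma \ref{duality}. For $\xi\in\A(x)$, It\^o's formula for $\Gamma(Y-Y^*)$ gives
\[
J(\xi)-Y^*_0\le-E[\Gamma_TD(\xi,H)]-E\int_0^T\Gamma_t|Y_t-Y^*_t|dt.
\]
An optimal $\xi$ must therefore satisfy $D(\xi,H)=0$ and $u(\xi)=u^c(\xi^*)$. These two equalities give $\xi=\xi^*$, and then $u(a_0)=u^c(a_0)$, a contradiction.
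\end{pf}

\section{Drift perturbation method}

We return to a general generator. The pair in (\ref{defect}) now varies with $\xi$, so the proof of Theorem \ref{concave}(i) breaks down. Define
\[
\Theta_K=\{\theta\in\Theta:\text{ for some }\alpha\in(0,T),\ |\theta|\ge K+\alpha\text{ a.e.\ on }[T-\alpha,T]\times\Omega\}.
\]
This is an open subset of $\Theta$. The next estimate and its test function come from Hu, Wang and Zheng \cite{HWZ}; we include the short proof.

\begin{lemma}\label{atoms}
If $\theta\in\Theta_K$, then $P(|\log(L_T/\Gamma_T)-a|\le\eps)\to0$ as $\eps\downarrow0$, uniformly over $a\in\R$ and $\B$. As $C$ is arbitrary, (N) holds.
\end{lemma}

\begin{pf}
The process $l_t=\log(L_t/\Gamma_t)-a$ satisfies $dl_t=b_tdt-(\theta_t+\gamma_t)'d\hW_t$, where $|b|$ and $|\theta+\gamma|$ are bounded by a constant $B$. On $[T-\alpha,T]$ we have $|\theta+\gamma|\ge\alpha$. Put
\[
s=T-t+\eps^2,\qquad\lambda=\frac{\alpha^2}{4B^2},\qquad v(t,l)=s^{-\lambda}\exp\Big(-\frac{l^2}{4B^2s}\Big).
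\]
On that interval the drift of $v(t,l_t)$, divided by $v$, equals
\[
\frac\lambda s-\frac{l^2}{4B^2s^2}-\frac{bl}{2B^2s}+|\theta+\gamma|^2\Big(\frac{l^2}{8B^4s^2}-\frac1{4B^2s}\Big)\le-\frac{l^2}{8B^2s^2}+\frac{|l|}{2Bs}\le\frac12.
\]
Hence $\eps^{-2\lambda}e^{-1/(4B^2)}P(|l_T|\le\eps)\le Ev(T,l_T)\le e^{\alpha/2}\alpha^{-\lambda}$.
\end{pf}

The following lemma is where the threshold $K$ enters. Nearly optimal payoffs are almost determined before maturity, and a bounded change of drift after that time makes them almost worthless.

\begin{lemma}\label{worthless}
Let $\theta\in\Theta_K$, $x\in(0,\bar x)$ and $\eps>0$. There are $t_0<T$, $\delta_0>0$ and $\nu\in\Theta$ such that $\nu=0$ on $[0,t_0]$, the process $\rho=L^{\theta+\nu}/L^\theta$ is bounded, and
\[
\|\xi-X^\xi_{t_0}\|_\theta\le\eps,\qquad c_{\theta+\nu}(\xi)\le\eps\qquad\text{for all }\xi\in\cS_{\delta_0}(\theta,x).
\]
\end{lemma}

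\begin{pf}
Fix a supergradient $\zeta$ of $V_\theta$ at $x$.

\textbf{Step 1:} Let $\xi_n$ be maximizing and $t_n\uparrow T$. Take $\Gamma^n,H_n$ from (\ref{defect}) and put $\bar H_n=\zeta L_{t_n}/\Gamma^n_{t_n}$. The triples $(\xi_n,H_n,\bar H_n)$ are tight in $[0,\infty)\times(0,\infty)^2$. Both $H_n-\bar H_n$ and $D(\xi_n,H_n)$ tend to $0$ in probability. By lower semicontinuity of $D$, every limit in law has the form $(\xi,H,H)$ with $D(\xi,H)=0$.

By Lemma \ref{atoms}, $H$ has no atom. So $I$ is a.s.\ continuous at $H$, and $\xi=I(H)$. The continuous mapping theorem gives $\xi_n-I(\bar H_n)\to0$ in probability. By Lemma \ref{seq} and (\ref{bound}), the convergence holds in $L^1(Q)$. Since $I(\bar H_n)$ is $\G_{t_n}$-measurable,
\[
\|\xi_n-X^{\xi_n}_{t_n}\|\le2\|\xi_n-I(\bar H_n)\|\to0.
\]
The sequences were arbitrary. So the first estimate holds for some $t_0\in[T-\alpha,T)$ and $\delta_0>0$.

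\textbf{Step 2:} For $j\ge1$, let $\nu^j=j\theta/|\theta|$ on $(t_0,T]$ and $\nu^j=0$ before. Under $Q^{\theta+\nu^j}$, the process $W^j=\hW+\int_0^\cdot(\theta+\nu^j)dt$ is a Brownian motion. For any pair in $\B$, the variable $H=\zeta L^\theta_T/\Gamma_T$ satisfies
\[
\log H=\log\zeta-\int_0^T(\theta+\gamma)'dW^j+\int_0^T\Big(\frac12|\theta+\gamma|^2-\beta+(\theta+\gamma)'\nu^j\Big)dt.
\]
On $(t_0,T]$ we have $(\theta+\gamma)'\nu^j\ge j(|\theta|-K)\ge j\alpha$. Consequently
\[
\sup_\B E[L_T^{\theta+\nu^j}H^{-m}]=O(e^{-mj\alpha(T-t_0)}).
\]
Put $k=k_{\eps/3}$, and fix $j$ so large that this supremum is less than $\eps/(3k)$.

Let $\sigma$ be the first time at which $L^{\theta+\nu^j}/L^\theta$ reaches $N>1$, and put $\nu=\nu^j1_{[0,\sigma]}$. Then $\rho\le N$. As $N\to\infty$, $L_T^{\theta+\nu}\to L_T^{\theta+\nu^j}$ in $L^2$. So we can fix $N$ with $\sup_\B E[L_T^{\theta+\nu}H^{-m}]\le\eps/(3k)$. For $\xi\in\cS_{\delta_0}$, (\ref{bound}) and (\ref{defect}) now give
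\[
c_{\theta+\nu}(\xi)\le\frac{2\eps}3+\frac{2N}\zeta E[\Gamma_TD(\xi,H)]\le\frac{2\eps}3+\frac{2N(1+\zeta)}\zeta\delta_0.
\]
Decreasing $\delta_0$ yields the second estimate.
\end{pf}

The next two lemmas describe how $\Delta$ depends on its arguments.

\begin{lemma}\label{switch}
For $\theta\in\Theta$ and $x_1,x_2\in(0,\bar x)$,
\[
|\Delta(\theta,x_1)-\Delta(\theta,x_2)|\le2|x_1-x_2|.
\]
If (\ref{prob}) is well posed at $x_1$ and $x_2$ and $x_1<x_2$, then the optimizers satisfy $\hat\xi_{x_1}\le\hat\xi_{x_2}$.
\end{lemma}

\begin{pf}
Let $x_1\ne x_2$ and let $\xi^1_n$ be maximizing at $x_1$. We construct a maximizing sequence $\xi_n$ at $x_2$ with
\begin{equation}
\|\xi_n-\xi^1_n\|\to|x_2-x_1|. \label{close}
\end{equation}
Take any maximizing sequence $\xi^2_n$ at $x_2$. Let $X^i,Y^i$ be the wealth and utility processes of $\xi^i_n$. Let $\tau$ be the first time at which $X^1=X^2$, or $T$ if there is none. Put
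\[
A_n=\{X^1_\tau=X^2_\tau\},\qquad G_n=(Y^2_\tau-Y^1_\tau)^+1_{A_n}.
\]
Exchanging the two payoffs on a $\G_\tau$-measurable subset of $A_n$ changes neither price.

By (F1), replacing $\xi^1_n$ by $\xi^2_n$ on $\{G_n>0\}$ raises $J$ by $E[\Gamma_\tau G_n]$ for some pair in $\B$. This gain is at most $V(c(\xi^1_n))-J(\xi^1_n)$, which tends to $0$. Hence $G_n\to0$ in probability, and we can choose $\kappa_n\to0$ with $P(G_n>\kappa_n)\to0$.

Define $\xi_n=\xi^1_n$ on $A_n\cap\{G_n\le\kappa_n\}$ and $\xi_n=\xi^2_n$ elsewhere. Then $c(\xi_n)=c(\xi^2_n)$, and $J(\xi_n)\ge J(\xi^2_n)-e^{CT}\kappa_n$ by (F1). So $\xi_n$ is maximizing at $x_2$. Outside $A_n$, the continuous process $X^2-X^1$ keeps its initial sign. Thus, for large $n$, $(x_2-x_1)(\xi_n-\xi^1_n)\ge0$ on $\{G_n\le\kappa_n\}$. Uniform integrability gives $\|\xi_n-\xi^1_n\|=|c(\xi_n)-c(\xi^1_n)|+o(1)$, which is (\ref{close}).

Applying (\ref{close}) to two maximizing sequences gives $\Delta(\theta,x_1)\le\Delta(\theta,x_2)+2|x_1-x_2|$, and $x_1,x_2$ can be interchanged. In the well-posed case with $x_1<x_2$, it gives $\|\hat\xi_{x_2}-\hat\xi_{x_1}\|=c(\hat\xi_{x_2}-\hat\xi_{x_1})$, which proves the ordering.
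\end{pf}

\begin{lemma}\label{usc}
If $\theta_n\to\theta$ in $M^2$ and $\sup_n\|\theta_n\|_\infty<\infty$, then $\limsup_n\Delta(\theta_n,x)\le\Delta(\theta,x)$ for every $x\in(0,\bar x)$.
\end{lemma}

\begin{pf}
Write $L=L^\theta_T$ and $L_n=L^{\theta_n}_T$, so that $L_n\to L$ in probability. Fix $\eps\in(0,x\wedge1)$. For bounded $\xi\in U$ with $c_{\theta_n}(\xi)\le x+1$, put
\[
\mathcal T_n\xi=\xi L_n/L+\eps\in U.
\]
This map is an isometry from $\|\cdot\|_{\theta_n}$ to $\|\cdot\|_\theta$, and $c_\theta(\mathcal T_n\xi)=c_{\theta_n}(\xi)+\eps$.

The event $\{\mathcal T_n\xi<\xi\}$ equals $\{L_n\xi(L_n^{-1}-L^{-1})>\eps\}$. Since $E[L_n\xi]\le x+1$, its probability tends to $0$ uniformly in $\xi$. The variable $(u(\xi)-u(\mathcal T_n\xi))^+$ vanishes outside this event and is at most $(u(\xi)-u(\eps))^+$. By (F1)--(F3), for large $n$ we have $J(\mathcal T_n\xi)\ge J(\xi)-\eps$ for all such $\xi$.

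For any $\xi\in U$, the truncations $\xi\wedge k$ converge to $\xi$ in norm, and $J(\xi\wedge k)\to J(\xi)$. So the same argument with $\theta$ and $\theta_n$ interchanged gives $V_{\theta_n}(x)\ge V_\theta(x-\eps)-\eps$ for large $n$. Hence $\mathcal T_n$ maps the bounded elements of $\cS_\eps(\theta_n,x)$ into $\cS_\delta(\theta,x)$, where
\[
\delta=3\eps+V_\theta(x)-V_\theta(x-\eps).
\]
The closure of these bounded elements contains $\cS_{\eps/2}(\theta_n,x)$. Therefore $\Delta(\theta_n,x)\le\operatorname{diam}\cS_\delta(\theta,x)$ for large $n$. Finally $\delta\to0$ as $\eps\to0$, because $V_\theta$ is continuous.
\end{pf}

We now construct the perturbation.

\begin{lemma}\label{dense}
Let $\theta\in\Theta_K$, $x\in(0,\bar x)$ and $\eps\in(0,1)$. There is $\theta^*\in\Theta$ with $\|\theta^*-\theta\|_\infty\le\eps$ and $\Delta(\theta^*,x)\le16\eps$.
\end{lemma}

\begin{pf}
Write $Q=Q^\theta$ and $\cS_\delta=\cS_\delta(\theta,x)$, and fix a supergradient $\zeta$ of $V_\theta$ at $x$.

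\textbf{Step 1:} There is $b\ge1$ such that $E^Q(\xi-b)^+\le\eps$ on $\cS_\delta$ for small $\delta$. Otherwise some maximizing sequence would fail to be uniformly integrable. Apply Lemma \ref{worthless} with $\eps^2/b$ in place of $\eps$. We obtain $t_0$, $\nu$ and $\rho$, with $\rho\le N$ for a constant $N>1$. Put
\[
\bar\xi=E^Q[\xi|\G_{t_0}],\qquad\Phi(a)=\int_0^a(r\wedge b)dr,\qquad\varphi=\lim_{\delta\downarrow0}\sup_{\xi\in\cS_\delta}E^Q\Phi(\bar\xi)<\infty.
\]
Choose $\delta_0>0$ so that all $\xi\in\cS_{\delta_0}$ satisfy
\begin{equation}
\begin{aligned}
E^Q(\bar\xi-b)^+&\le\eps,&\qquad\|\xi-\bar\xi\|_\theta&\le\eps,\\
bE^Q[\rho_T\xi]&\le\eps^2,&E^Q\Phi(\bar\xi)&\le\varphi+\eps^2.
\end{aligned} \label{four}
\end{equation}
None of these objects depends on the small parameter $s$ introduced next.

\textbf{Step 2:} Let $s>0$ satisfy $sbN\le\frac12$ and $\delta:=s^2\le\delta_0$. Choose $\xi^0\in\cS_\delta$ with $E^Q\Phi(\bar\xi^0)\ge\varphi-\eps^2$. Define
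\[
\psi=\bar\xi^0\wedge b,\qquad\Lambda_t=1+s\psi(\rho_t-1),\qquad\theta^*_t=\theta_t+s\psi\rho_t\nu_t/\Lambda_t.
\]
These processes are adapted, because $\rho=1$ and $\nu=0$ up to $t_0$. We have $|\Lambda-1|\le sbN$ and $\|\theta^*-\theta\|_\infty\le2sbN\|\nu\|_\infty$, which is at most $\eps$ for small $s$. From $\Lambda L^\theta=(1-s\psi)L^\theta+s\psi L^{\theta+\nu}$ we get $d(\Lambda L^\theta)=-\Lambda L^\theta(\theta^*)'d\hW$. So $L^{\theta^*}=\Lambda L^\theta$, and
\begin{equation}
c_{\theta^*}(\xi)=c_\theta(\xi)-sE^Q[\psi\bar\xi]+sE^Q[\psi\rho_T\xi]. \label{price}
\end{equation}

\textbf{Step 3:} Put $x^*=c_{\theta^*}(\xi^0)$. By (\ref{lower}) and the bound on $\Lambda$, $x^*=x+O(s)$. In particular $x^*\in(0,\bar x)$ for small $s$. Let $\xi\in\cS_\delta(\theta^*,x^*)$. Since $\xi^0\in\A_{\theta^*}(x^*)$,
\[
J(\xi)\ge J(\xi^0)-\delta\ge V_\theta(x)-2\delta,\qquad c_\theta(\xi)\le\frac{x^*+\delta}{1-sbN}=x+O(s).
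\]
Thus, for small $s$, all such $\xi$ belong to $\cS_{\delta_0}$. Also $c_\theta(\xi)\ge x-2\delta/\zeta$ by (\ref{lower}). Insert (\ref{price}) into $c_{\theta^*}(\xi)\le c_{\theta^*}(\xi^0)+\delta$ and drop the nonnegative term $sE^Q[\psi\rho_T\xi]$. For small $s$ this gives
\[
E^Q[\psi(\bar\xi^0-\bar\xi)]\le\frac{2\delta+2\delta/\zeta}s+E^Q[\psi\rho_T\xi^0]\le2\eps^2.
\]
For $a,a_0\ge0$ we have
\[
\Phi(a)-\Phi(a_0)-(a_0\wedge b)(a-a_0)=\int_{a_0}^a(r\wedge b-a_0\wedge b)dr\ge\tfrac12(a\wedge b-a_0\wedge b)^2.
\]
Take $a=\bar\xi$ and $a_0=\bar\xi^0$. By (\ref{four}) and the choice of $\xi^0$,
\[
\tfrac12E^Q(\bar\xi\wedge b-\psi)^2\le E^Q\Phi(\bar\xi)-E^Q\Phi(\bar\xi^0)+2\eps^2\le4\eps^2.
\]
Hence $\|\bar\xi\wedge b-\psi\|_\theta\le3\eps$, and (\ref{four}) gives $\|\xi-\psi\|_\theta\le5\eps$. Since $\Lambda\le\frac32$, we obtain $\Delta(\theta^*,x^*)\le15\eps$. By Lemma \ref{switch}, $\Delta(\theta^*,x)\le15\eps+O(s)\le16\eps$ for small $s$.
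\end{pf}

Call $\theta\in\Theta$ \emph{regular} if (\ref{prob}) is well posed at every $x\in(0,\bar x)$. We can now state the main theorem.

\begin{theorem}\label{main}
Let Assumptions \ref{assf} and \ref{assu} hold. No concavity or smoothness of $f$ or $u$ is assumed.

(i) The regular drifts in $\Theta_K$ form a dense $G_\delta$ subset of $\Theta_K$ for the uniform norm. If $K=0$, this set is a dense $G_\delta$ subset of $\Theta$.

(ii) Let $R>K$, and give the ball $\{\theta\in\Theta:\|\theta-\hat\mu\|_\infty\le R\}$ the complete metric of $M^2$. For a dense $G_\delta$ set of $\theta$ in this ball, $\theta$ is regular and the stock prices with appreciation rate $\mu+\theta-\hat\mu$ generate exactly the filtration $\mathbb G$.

(iii) If $\theta$ is regular, then $V_\theta$ is strictly concave on $(0,\bar x)$. The unique optimizer $\hat\xi_x$ is nondecreasing in $x$, has moments of all orders and satisfies (\ref{foc}). If also $\theta\in\Theta_K$, then
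\[
\hat\xi_x=I\big(\hat\zeta L^\theta_T/\Gamma_T^{\hat\beta,\hat\gamma}\big),\qquad(\hat\beta_t,\hat\gamma_t)\in\partial f(t,\hat Y_t,\hat Z_t).
\]
\end{theorem}

\begin{pf}
(i) For rational $x\in(0,\bar x)$ and integers $n\ge1$, let $O_{x,n}=\{\theta:\Delta(\theta,x)<1/n\}$. By Lemmas \ref{seq} and \ref{switch}, the intersection of these countably many sets is exactly the set of regular drifts. Each $O_{x,n}\cap\Theta_K$ is open by Lemma \ref{usc} and dense in $\Theta_K$ by Lemma \ref{dense}. Baire's theorem gives the first claim.

Write $e(v)=v/|v|$, and let $e(0)$ be a fixed unit vector. For every $\theta\in\Theta$ and $\alpha\in(0,T)$ we have $\theta+\alpha e(\theta)\in\Theta_0$. So $\Theta_0$ is open and dense in $\Theta$, which gives the second claim.

(ii) By Lemma \ref{usc}, each $O_{x,n}$ is relatively open in the ball. Given $\theta$ in the ball, shrink $\theta-\hat\mu$ slightly. Then replace $\theta$ on a short interval $[T-\alpha,T]$ by $\hat\mu+\frac{R+K}2e(\hat\mu)$. The resulting drift is close to $\theta$ in $M^2$, belongs to $\Theta_K$, and has uniform distance less than $R$ from $\hat\mu$. By Lemma \ref{dense}, each $O_{x,n}$ is therefore dense in the ball.

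The corrected prices generate the same filtration as
\[
\widetilde W^\theta=\widetilde W+\int_0^\cdot(\theta_s-\hat\mu_s)ds,
\]
which is $\mathbb G$-adapted. For rational $t\le T$ and $n\ge1$, let $\widetilde O_{t,n}$ be the set of $\theta$ in the ball such that
\[
E\big[|\widetilde W_t-\phi(\widetilde W^\theta|_{[0,t]})|\wedge1\big]<1/n
\]
for some bounded continuous function $\phi$ of the path. This set is open. Suppose $\theta-\hat\mu$ is an adapted step process on a deterministic grid. Then $\widetilde W$ can be recovered from $\widetilde W^\theta$ one interval at a time, so $\theta\in\widetilde O_{t,n}$. Such drifts are dense in the ball. On the intersection of all the $\widetilde O_{t,n}$, the process $\widetilde W$ is adapted to the augmented filtration of $\widetilde W^\theta$. Baire's theorem, applied to both families of open dense sets, proves (ii).

(iii) Monotonicity comes from Lemma \ref{switch}. The moments and (\ref{foc}) come from Theorem \ref{char}. For $\theta\in\Theta_K$, Lemma \ref{atoms} shows that the maximizer in (\ref{foc}) is a.s.\ unique.

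Finally, suppose that $V_\theta$ is affine on $[x_1,x_2]\subset(0,\bar x)$ with $x_1<x_2$. Form (\ref{mix}) from the two optimizers with $\lambda=\frac12$, once with $A_t$ and once with $A_t^c$. As $t\downarrow0$ we get two maximizing sequences at the midpoint. Their distance is $\|\hat\xi_{x_2}-\hat\xi_{x_1}\|=x_2-x_1$, which contradicts well-posedness.
\end{pf}

\section{K-ignorance and further examples}

\begin{example}
(K-ignorance). \rm Let $f=-K|z|$, the generator of Chen and Epstein \cite{CE}, and suppose that $\theta=\hat\mu$ has continuous paths.

If $|\theta_T|>K$ a.s., then (N) holds. Indeed, the events $\{|\theta_t|\ge K+\alpha\text{ for all }t\in[T-\alpha,T]\}$ exhaust $\Omega$ up to a null set as $\alpha\downarrow0$. On each of them $\theta$ coincides with an element of $\Theta_K$, and so do the corresponding state price densities. Lemma \ref{atoms} then excludes atoms. By Theorem \ref{concave}, a saddle point exists for every $u$ in Assumption \ref{assu} and every $x\in(0,\bar x)$. This includes the goal-reaching utility $1_{[1,\infty)}$. The hypothesis holds, for instance, when $d=1$ and $\mu$ is a bounded $\mathcal F_0$-measurable variable with $\mu>K$ a.s.

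If $P(|\theta_T|<K)>0$, then (N) fails. For some $t_0<T$ and $n$, the event
\[
\{|\log L_{t_0}|\le n\}\cap\{|\theta_t|\le K\text{ for all }t\in[t_0,T]\}
\]
has positive probability. Take $\beta=0$ and $\gamma=0$ up to $t_0$, and afterwards
\[
\beta_t=\frac{\log L_{t_0}}{T-t_0}1_{\{|\log L_{t_0}|\le n\}},\qquad\gamma_t=-\theta_t1_{\{|\theta_t|\le K\}}.
\]
Then $L_T/\Gamma_T=1$ on that event.
\end{example}

\begin{example}
(Alpha-maxmin utility). \rm Let $\mathcal K$ be a compact subset of $\{|\gamma|\le K\}$ and $\lambda\in[0,1]$. Generators of the form
\[
f(z)=\lambda\min_{\gamma\in\mathcal K}\gamma'z+(1-\lambda)\max_{\gamma\in\mathcal K}\gamma'z
\]
describe the dynamically consistent preferences of \cite{BLR}. In general they are neither concave nor differentiable, so neither method of \cite{JS} covers them. Theorems \ref{char} and \ref{main} apply.
\end{example}

\begin{example}\label{sharp}
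(The threshold is sharp). \rm Let $u=\log$ and $f(y,z)=|y|-K|z|$. We claim that for \emph{every} $\theta$ with $\|\theta\|_\infty\le K$ there is no optimizer at $x=1$. Hence, for $K>0$, Theorem \ref{main}(i) fails if the constant $K$ in the definition of $\Theta_K$ is lowered. Taking $\mu=0$ shows that Theorem \ref{main}(ii) fails for $R\le K$.
\end{example}

\begin{pf}
Put $w(a)=e^T(\log a)^+-e^{-T}(\log a)^-$, and let $w^c$ be its concave envelope. For $\xi\in\A(x)$, apply (\ref{ito}) with $\beta=\mathrm{sgn}\,Y$ and $\gamma=-\theta$. Then $\Pi\le0$, so
\begin{equation}
J(\xi)\le E^Q\big[e^{\int_0^T\beta_tdt}\log\xi\big]\le E^Qw(\xi)\le E^Qw^c(\xi)\le w^c(x). \label{chain}
\end{equation}
Constant payoffs give $V\ge w$. Since $V$ is concave, $V=w^c$.

If $\xi$ is optimal at $x=1$, equality holds throughout (\ref{chain}). The function $w$ has a convex corner at $1$, so $w(1)<w^c(1)$ and hence $\xi\ne1$ a.s. Equality in the second step then forces $\beta_t=\mathrm{sgn}(\xi-1)$ for a.e.\ $t$. Thus $\mathrm{sgn}(\xi-1)$ is $\G_t$-measurable for every $t>0$, and so it is constant. This contradicts $E^Q\xi=1$.
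\end{pf}

\begin{example}
(Exceptional drifts occur). \rm Let $\theta\in\Theta$ be arbitrary and $u=\log$. Put
\[
Y^*_t=-E[\log L^\theta_T|\G_t],\qquad f(t,y,z)=|y-Y^*_t|.
\]
For $\xi\in\A(x)$, the process $Y-Y^*$ solves the BSDE with generator $|y|$ and terminal value $\log(L^\theta_T\xi)$, and $E[L^\theta_T\xi]=x$. Repeat the preceding proof with $K=0$, with $P$ in place of $Q$, and with $L^\theta_T\xi$ in place of $\xi$. The payoffs $x/L^\theta_T$ take the role of the constants. We find that $V_\theta=Y^*_0+w^c$ and that there is no optimizer at $x=1$. So every bounded drift is irregular for some generator that does not depend on $z$, and the exceptional set in Theorem \ref{main} cannot be removed.
\end{example}

\begin{thebibliography}{99}
\bibitem{AP} R. J. Aumann and M. Perles, A variational problem arising in economics, J. Math. Anal. Appl. 11 (1965).
\bibitem{BS} O. Bahchedjioglou and G. Shevchenko, Minimax identity with robust utility functional for a non-concave utility, arXiv:2207.04853.
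\bibitem{BLR} P. Beissner, Q. Lin and F. Riedel, Dynamically consistent alpha-maxmin expected utility, Math. Finance 30 (2020).
\bibitem{BCMZ} E. Borgonovo, A. Chen, M. Marinacci and S. Zhu, Nonconcave portfolio choice under smooth ambiguity, arXiv:2603.08552.
\bibitem{CE} Z. Chen and L. Epstein, Ambiguity, risk, and asset returns in continuous time, Econometrica 70 (2002).
\bibitem{Cl} F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.
\bibitem{CLQZ} J. Cvitani\'c, A. Lazrak, M. C. Quenez and F. Zapatero, Incomplete information with recursive preferences, Int. J. Theor. Appl. Finance 4 (2001).
\bibitem{DGZ} R. Deville, G. Godefroy and V. Zizler, A smooth variational principle with applications to Hamilton--Jacobi equations in infinite dimensions, J. Funct. Anal. 111 (1993).
\bibitem{EL} I. Ekeland and G. Lebourg, Generic Fr\'echet-differentiability and perturbed optimization problems in Banach spaces, Trans. Amer. Math. Soc. 224 (1976).
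\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, A dynamic maximum principle for the optimization of recursive utilities under constraints, Ann. Appl. Probab. 11 (2001).
\bibitem{ES} L. C. Evans and P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations, Indiana Univ. Math. J. 33 (1984).
\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953).
\bibitem{FKK} M. Fujisaki, G. Kallianpur and H. Kunita, Stochastic differential equations for the non linear filtering problem, Osaka J. Math. 9 (1972).
\bibitem{HKT} G. Heyne, M. Kupper and L. Tangpi, Portfolio optimization under nonlinear utility, arXiv:1504.03931.
\bibitem{HWZ} M. Hu, F. Wang and G. Zheng, Quasi-continuous random variables and processes under the G-expectation framework, arXiv:1410.3207.
\bibitem{JS} S. Ji and X. Shi, Recursive utility maximization under partial information, arXiv:1605.05802.
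\bibitem{JS2} S. Ji and X. Shi, Recursive utility optimization with concave coefficients, arXiv:1607.00721.
\bibitem{La} P. Lakner, Utility maximization with partial information, Stochastic Process. Appl. 56 (1995).
\bibitem{MX} A. Matoussi and H. Xing, Convex duality for Epstein--Zin stochastic differential utility, Math. Finance 28 (2018).
\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, Systems Control Lett. 14 (1990).
\bibitem{Re} C. Reichlin, Utility maximization with a given pricing measure when the utility is not necessarily concave, Math. Financ. Econ. 7 (2013).
\bibitem{Sc} A. Schied, Optimal investments for risk- and ambiguity-averse preferences: a duality approach, Finance Stoch. 11 (2007).
\bibitem{St} C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978).
\bibitem{WR} H. Wu and Y. Ren, Non-smooth analysis method in optimal investment: a BSDE approach, arXiv:1411.2333.
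\bibitem{Za} A. J. Zaslavski, Generic existence of solutions of nonconvex optimal control problems, Abstr. Appl. Anal. 2005, no. 4, 375--421.
\end{thebibliography}

\end{document}
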